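\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hn}{\mathfrak{h}^n}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\Hn}{\mathbb{H}^n}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\Span}{\mathrm{Span}}
\newcommand{\demo}{\noindent\textit{Proof. }}
\newcommand{\fin}{\hfill $\Box$\vskip 0.2cm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Controllability of Decoupled Linear Systems on Generalized Heisenberg Groups: an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dath and Jouan proved that, with unbounded inputs and under the rank condition, a linear system on a generalized Heisenberg group is controllable if it has a controllable decoupled cell, or two decoupled cells of opposite signs. They also proved the converse for completely decoupled systems.

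We give a short proof of both statements. It rests on the fact that the central elements reachable from the identity form an interval, and the only controllability result it quotes is Kalman's criterion.
\end{abstract}

\section{Introduction}

The subject of this note is the controllability, with unbounded inputs, of the systems
$$
(\Sigma) \qquad \dot{g}=\X(g)+\sum_{j=1}^m u_jB_j(g)
$$
on the Heisenberg group $\Hn$ of dimension $2n+1$. Here the drift $\X$ generates a flow of automorphisms and $B_1,\dots,B_m$ are right-invariant vector fields.

In \cite{DJ15} Dath and Jouan introduced decoupled cells. Each of them carries a one-input subsystem on a copy of $\Hh^1$ and, under the rank condition, has a sign. The main result of their paper (Theorem 10, together with its companions Theorems 8 and 9) says that a completely decoupled system satisfying the rank condition is controllable exactly when some cell is controllable or two cells have opposite signs. The condition remains sufficient when only some of the cells are decoupled. We prove this result again, as Theorem \ref{main}.

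The proof in \cite{DJ15}, the only one we know of, treats the two directions by different methods. Sufficiency goes through the Lie saturate, which puts the center in the closures of the reachable sets, and then through a criterion of \cite{DJ14} that leads from these closures to exact controllability. Necessity starts from the classification of the controllable systems on $\Hh^1$, which is the main theorem of \cite{DJ14}. The resulting inequalities are used, in three cases, to build a hypersurface that can be crossed in one direction only.

Here both directions come from one object, the interval $I$ of central elements that can be reached from the identity. Once time is oriented so that the drift does not expand the center, controllability means $I=\R$ (under the rank condition). The interval of a decoupled cell contains the half-line given by its sign, so two opposite signs give $I=\R$. If the cell is not controllable, its interval must be bounded on the other side, and in a completely decoupled system these bounds add up. Thus we never have to know which cells are controllable. The classification on $\Hh^1$, the hypersurfaces, the Lie saturate and the closures all drop out of the proof.

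Several ingredients are borrowed. The reduction to the center and to the quotient by the center comes from \cite{DJ14,DJ15}. It is also used on $\Hh^1$, for bounded inputs and in exponential coordinates, by Da Silva, Duman and Rojas \cite[Lemma 3.5]{DDR25}. The idea that a cell pushes along the center in the direction of its sign is that of \cite{DJ15}. We realize this motion by sinusoidal loops, in the manner of Brockett \cite{Brockett82} and of Murray and Sastry \cite{MS93}, and we describe the loops through a flat output in the sense of \cite{FLMR95}.

\vskip 0.2cm

Section \ref{Basic} collects the definitions, and in Section \ref{Lin} the system is written in exponential coordinates. The interval $I$ is the subject of Section \ref{Cond}. The theorem of Dath and Jouan is proved in Section \ref{Decoupling}, which ends with a complement where the classification on $\Hh^1$ is recovered too.


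\section{Basic definitions and known results}\label{Basic}

\subsection{The group and its linear vector fields}

The group $\Hn$ is the connected and simply connected Lie group whose algebra $\hn$ of right-invariant vector fields has a basis $(X_1,Y_1,\dots,X_n,Y_n,Z)$ in which the only nonzero brackets are $[X_i,Y_i]=-[Y_i,X_i]=Z$. As in \cite{DJ15}, such a basis is called \textit{symplectic}. The line $\R Z$ is both the center and the derived algebra of $\hn$.

A vector field $\X$ is \textit{linear} when its flow $(\varphi_t)_{t\in\R}$ consists of automorphisms. The map $D=-\mathrm{ad}(\X)$ is then a derivation of $\hn$, and
\begin{equation}\label{flow}
\varphi_t(\exp W)=\exp(e^{tD}W)\qquad (W\in\hn,\ t\in\R),
\end{equation}
see \cite{Jouan10}. A derivation preserves the derived algebra, so $DZ=dZ$ for some real number $d$.

\subsection{Linear systems}

The inputs of $(\Sigma)$ are the elements of the spaces $L^\infty([0,T],\R^m)$, $T>0$. The system is \textit{controllable} if every point can be steered to every other one. It satisfies the \textit{rank condition} if the vectors $D^kB_j$ ($k\geq 0$, $1\leq j\leq m$) generate the Lie algebra $\hn$.

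We use Kalman's criterion (see \cite[Chapter 3]{Sontag98}): \textit{a system $\dot v=Av+\sum_j u_jv_j$ on a finite-dimensional real vector space is controllable if the vectors $A^kv_j$ span that space.}


\section{Linear systems on $\Hn$}\label{Lin}

We identify $\Hn$ with $\hn$ by the exponential map, so that the identity is $0$. Formula (\ref{flow}) gives $\X(g)=Dg$. Since the bracket is that of right-invariant fields, the group law is $g\cdot g'=g+g'-\frac12[g,g']$, and therefore $B(g)=B+\frac12[g,B]$ for $B\in\hn$. The system becomes
\begin{equation}\label{sys}
\dot g=Dg+\sum_{j=1}^m u_j\Big(B_j+\frac12[g,B_j]\Big).
\end{equation}
This equation is affine in $g$. Its solutions are thus defined on all of $[0,T]$ and depend continuously on $u\in L^\infty$. Three properties can be read from it.

\begin{enumerate}
\item[(P1)] If $g(t)$ is a trajectory and $s\in\R$, then $g(t)+se^{dt}Z$ is a trajectory for the same input.
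\item[(P2)] Modulo $\R Z$ all brackets vanish, and (\ref{sys}) induces a classical linear system on $\hn/\R Z$. Under the rank condition the classes of the $D^kB_j$ span this quotient, so the induced system is controllable by Kalman's criterion.
\item[(P3)] If $g(t)$ is a trajectory for the input $u(t)$, then $g(T-t)$ is a trajectory of the system with derivation $-D$, for the input $-u(T-t)$. Replacing $D$ by $-D$ therefore has no effect on controllability.
\end{enumerate}


\section{A necessary and sufficient controllability condition}\label{Cond}

\begin{definition}
A {\bf loop} of duration $T$ is an input on $[0,T]$ that steers $0$ to a central element $hZ$. The number $h$ is its {\bf height}. We write $I_T$ for the set of heights of the loops of duration $T$, and $I=\bigcup_{T>0}I_T$.
\end{definition}

\begin{lemma}\label{interval}
The sets $I_T$ are intervals that contain $0$, and $I_T\subset I_{T'}$ for $T\leq T'$. In particular $I$ is an interval that contains $0$.
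\end{lemma}

\demo
The loops of duration $T$ are the inputs that steer $0$ to $0$ in the linear system of (P2), so they form a vector space. The height is continuous on this connected set and vanishes at $u=0$. Finally, starting with the zero input makes a loop longer without changing its height.
\fin

\begin{theorem}\label{criterion}
Suppose that $(\Sigma)$ satisfies the rank condition and that $d\leq 0$. Then $(\Sigma)$ is controllable if and only if $I=\R$.
\end{theorem}

\demo
The condition is clearly necessary. Suppose that $I=\R$, and let $g_0,g_1\in\hn$. By (P2) we can steer $g_0$ to some central element $s_0Z$. By (P2) again, some input steers $0$ into $g_1+\R Z$, and by (P1) the same input steers some central element $s_1Z$ to $g_1$.

It remains to go from $s_0Z$ to $s_1Z$. Let $R=|s_0|+|s_1|$. By Lemma \ref{interval} there is a $T$ such that $[-R,R]\subset I_T$. Since $d\leq 0$ we have $|s_1-e^{dT}s_0|\leq R$, so there is a loop of duration $T$ and height $s_1-e^{dT}s_0$. By (P1) it steers $s_0Z$ to $s_1Z$.
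\fin


\section{Decoupling}\label{Decoupling}

We now take the setting of \cite[Section 5]{DJ15}: $m\leq n$, and a symplectic basis is given in which $X_j=B_j$ for $j=1,\dots,m$. For these indices we put $\g_j=\Span\{B_j,Y_j,Z\}$.

\begin{definition}[\cite{DJ15}]
The $j^{th}$ cell $\Span\{B_j,Y_j\}$ is {\bf decoupled} if $D\g_j\subset\g_j$. The system is {\bf completely decoupled} if $m=n$ and every cell is decoupled.
\end{definition}

A decoupled cell defines a one-input linear system on a copy of $\Hh^1$, with the same number $d$:
$$
(\Sigma_j)\qquad \dot g=Dg+u_j\Big(B_j+\frac12[g,B_j]\Big),\qquad g\in\g_j.
$$
We denote its interval of heights by $I^j$, and we define the number $c_j$ by
$$
[B_j,DB_j]=c_jZ.
$$
The \textit{sign} of the cell is the sign of $c_j$.

\subsection{The loops of a decoupled cell}

\begin{lemma}\label{cell}
Suppose that $(\Sigma)$ satisfies the rank condition and that the $j^{th}$ cell is decoupled. Then $c_j\neq 0$, the system $(\Sigma_j)$ satisfies the rank condition, and $I^j$ contains the half-line $c_j\R_+$.
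\end{lemma}

\demo
We write $B$, $c$, $u$ for $B_j$, $c_j$, $u_j$. If $c=0$ then $DB\in\Span\{B,Z\}$, and $[B,W]=0$ implies $[B,DW]=D[B,W]-[DB,W]=0$. The centralizer of $B$ is then a $D$-invariant subalgebra that contains $B_1,\dots,B_m$ but not $Y_j$. This contradicts the rank condition.

Hence $c\neq0$. It follows that $(B,DB,Z)$ is a basis of $\g_j$ and that $B$ and $DB$ generate $\g_j$, which is the rank condition for $(\Sigma_j)$. Since $[B,D^2B]=D[B,DB]=dcZ$, there are real numbers $b$ and $f$ such that
\begin{equation}\label{bf}
D^2B=bB+d\,DB+fZ.
\end{equation}
For $g=xB+yDB+zZ$ the system $(\Sigma_j)$ reads
$$
\dot x=by+u,\qquad \dot y=x+dy,\qquad \dot z=dz+fy-\frac c2\,uy .
$$
The first two equations amount to $x=\dot y-dy$ and $u=\ddot y-d\dot y-by$. So the loops correspond to the functions $y$ with Lipschitz derivative such that $y=\dot y=0$ at $t=0$ and at $t=T$. Now $e^{d(T-t)}(\ddot y-d\dot y)$ is the derivative of $e^{d(T-t)}\dot y$, and an integration by parts gives the height:
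\begin{equation}\label{height}
h=\int_0^Te^{d(T-t)}\Big(fy-\frac c2\,uy\Big)\dt
 =\int_0^Te^{d(T-t)}\Big(fy+\frac c2\,(\dot y^2+by^2)\Big)\dt .
\end{equation}
Take $T=2\pi$ and $y=1-\cos kt$, with $k$ a positive integer. Then $0\leq y\leq 2$ while $\int_0^T\dot y^2\dt=\pi k^2$, so $h/c\to+\infty$ as $k\to\infty$. Since $I^j$ is an interval containing $0$, it contains $c\R_+$.
\fin

\subsection{The theorem of Dath and Jouan}

\begin{theorem}\label{main}
Suppose that $(\Sigma)$ satisfies the rank condition.
\begin{enumerate}
\item If $(\Sigma_j)$ is controllable for some decoupled cell, or if $c_ic_j<0$ for two decoupled cells, then $(\Sigma)$ is controllable.
\item If $(\Sigma)$ is completely decoupled and neither of these conditions holds, then $(\Sigma)$ is not controllable.
\end{enumerate}
\end{theorem}

\demo
Replacing $D$ by $-D$ preserves the rank condition and the decoupled cells, and changes the signs of all the $c_j$ at once. By (P3) it also preserves the controllability of $(\Sigma)$ and of each $(\Sigma_j)$. We may therefore assume that $d\leq 0$. By Lemma \ref{cell}, Theorem \ref{criterion} then applies to each $(\Sigma_j)$ as well as to $(\Sigma)$.

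\vskip 0.1cm

1. Setting the other inputs to zero shows that $I^j\subset I$. If $(\Sigma_j)$ is controllable then $I^j=\R$. If $c_ic_j<0$ then $I^i\cup I^j=\R$ by Lemma \ref{cell}. In both cases $I=\R$, and $(\Sigma)$ is controllable.

\vskip 0.1cm

2. Let $u=(u_1,\dots,u_n)$ be a loop of $(\Sigma)$ of duration $T$, and let $g_j(t)\in\g_j$ be the trajectory of $(\Sigma_j)$ that starts from $0$ with input $u_j$. As $[\g_i,B_j]=0$ for $i\neq j$, the sum $g=g_1+\dots+g_n$ solves (\ref{sys}), so $g(T)$ is central. The planes $\g_j/\R Z$ are in direct sum, hence every $g_j(T)$ is central. This proves that
$$
I\subset I^1+\dots+I^n .
$$
Let $\varepsilon=\pm1$ be the common sign of the $c_j$. Each interval $\varepsilon I^j$ contains $\R_+$ by Lemma \ref{cell}. It is not $\R$, by Theorem \ref{criterion}, because $(\Sigma_j)$ is not controllable. It is therefore bounded below. Then so is $\varepsilon I$, and $(\Sigma)$ is not controllable.
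\fin

\noindent\textbf{Remarks.} In the normal forms of \cite{DJ15} one has $DB_j=c_jY_j$, so the $c_j$ are the coefficients used there. The vector $Z$ is scaled in that paper so that $c_1=1$, and two cells then have opposite signs exactly when some $c_j$ is negative. Theorem \ref{main} thus consists of Theorems 8 and 10 of \cite{DJ15}, and Theorem 9 of that paper is the case $n=2$, with $c'=c_2$.

The proof of item 1 uses only the rank condition and the one or two cells in question. It remains valid when the other controlled vector fields are arbitrary elements of $\hn$.

\subsection{A complement: explicit conditions}

The proof of Theorem \ref{main} is complete, and it did not require deciding which cells are controllable. That question was answered in \cite{DJ14} (see \cite[Theorem 2]{DJ15}). The answer can also be read from Formula (\ref{height}).

\begin{proposition}[\cite{DJ14}]\label{Hone}
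Under the assumptions of Lemma \ref{cell}, let $b$ and $f$ be defined by (\ref{bf}). Then $(\Sigma_j)$ is controllable if and only if either $b<-d^2/4$, or $d=0$ and $f\neq 0$.
\end{proposition}

\demo
Changing $D$ into $-D$ and rescaling $Z$ do not affect the statement, so we assume $d\leq 0$ and $c=1$. By Theorem \ref{criterion} and Lemma \ref{cell}, the system is controllable if and only if the heights are unbounded below. Put $\delta=b+d^2/4$, $\rho(t)=e^{d(T-t)/2}$ and $\eta=\rho y$. Then $\rho\dot y=\dot\eta+\frac d2\eta$ and $\int_0^T\eta\dot\eta\dt=0$, so (\ref{height}) becomes
$$
h=f\int_0^T\rho\eta\dt+\frac12\int_0^T(\dot\eta^2+\delta\eta^2)\dt .
$$

For $\omega>0$, $T=2\pi/\omega$ and $\eta=\lambda(1-\cos\omega t)$, the second term equals $\frac14T\lambda^2(\omega^2+3\delta)$. If $\delta<0$, we fix $\omega$ with $\omega^2+3\delta<0$ and let $\lambda\to\infty$. If $d=0$ and $f\neq0$, the first term equals $Tf\lambda$; we fix $\lambda$ with $f\lambda+\frac34\delta\lambda^2<0$ and let $\omega\to0$. In both cases $h\to-\infty$.

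In the remaining cases $\delta\geq0$, and $f=0$ or $d<0$. If $f=0$, every height is nonnegative. If $d<0$, then $\int_0^T\rho\eta\dt=\frac2d\int_0^T\rho\dot\eta\dt$, and every height satisfies
$$
h\geq\int_0^T\Big(\frac12\dot\eta^2+\frac{2f}{d}\rho\dot\eta\Big)\dt
\geq-\frac{2f^2}{d^2}\int_0^T\rho^2\dt\geq-\frac{2f^2}{|d|^3}.
$$
\fin

Theorem \ref{main} and Proposition \ref{Hone} together give the following test.

\begin{corollary}
Let $(\Sigma)$ be completely decoupled and satisfy the rank condition, and write $D^2B_j=b_jB_j+d\,DB_j+f_jZ$. Then $(\Sigma)$ is controllable if and only if at least one of the following holds:
\begin{enumerate}
\item[(i)] $c_ic_j<0$ for some $i$ and $j$;
\item[(ii)] $b_j<-d^2/4$ for some $j$;
\item[(iii)] $d=0$ and $f_j\neq0$ for some $j$.
\end{enumerate}
\end{corollary}


\section{Conclusion}

For a completely decoupled system that satisfies the rank condition, the two directions of the theorem of Dath and Jouan reduce to the two inclusions
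$$
I^1\cup\dots\cup I^n\subset I\subset I^1+\dots+I^n ,
$$
provided time is oriented so that $d\leq 0$.

This orientation cannot be dispensed with in Theorem \ref{criterion}. A cell with $c=d=f=1$ and $b=0$ is not controllable, by Proposition \ref{Hone}. Yet Formula (\ref{height}), with $T=2\pi$ and $y$ a small negative multiple of $1-\cos t$, gives a loop of negative height. The drift then sends this height to $-\infty$, so the interval of the cell is $\R$.


\end{document}
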